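\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{EXAMPLE}[theorem]{Example}
\newenvironment{example}{\begin{EXAMPLE}}{\hfill$\Box$\end{EXAMPLE}}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{Theorem~\ref{#1}.}\ \itshape}{\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\Kc}{K^{\mathrm c}}
\newcommand{\Ded}{\mathrm{Ded}}
\newcommand{\Der}{\mathit{Der}}
\newcommand{\St}{\mathit{State}}
\newcommand{\Gen}{\mathit{Gen}}
\newcommand{\Desc}{\mathit{Desc}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\outp}{\mathit{out}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\dbl}{\mathit{dbl}}

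\title{Deciding Implicit and Explicit Knowledge in\\
Bounded-Session Protocols with Unbounded Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Specifications of cryptographic protocols often combine implicit and
explicit knowledge, as in ``Alice knows that the adversary cannot compute
her key''. An active adversary can send arbitrarily large messages, so such
a specification is interpreted over an infinite structure even when the
number of sessions is bounded. We prove that model checking is decidable
for a first-order temporal logic of knowledge over bounded-session
protocols, with arbitrary nesting of knowledge operators and unrestricted
quantification over messages. Messages are free terms, and the deductive
system consists of composition rules and finitely many subterm rules.
Knowledge based on equality of observations is available for every agent.
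Deducibility, and knowledge based on static equivalence, are available for
the agents who observe every output, such as the adversary. The problem is
not elementary. It becomes undecidable if either of the last two operators
is given to an arbitrary agent, or if common knowledge is added. The proof
rests on a decidable extension of the first-order theory of term algebras
by a restricted form of membership in a subalgebra with variable
generators.
\end{abstract}

\section{Introduction}

An agent implicitly knows a fact if the fact holds at every state
compatible with her observations \citep{FHMV}. She explicitly knows it if
she can compute it from those observations \citep{HMV}.
\citet{Pucella} gave a logic with both notions, in which the computation is
a derivation in a deductive system. His motivating application, developed
further by \citet{HP}, is the verification of cryptographic protocols. The
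deductive system is then that of the adversary of \citet{DY}, and a typical
specification says that an honest agent implicitly knows that the adversary
does not explicitly know a secret.

Pucella's decision procedures concern satisfiability. Verification asks a
different question: does a specification hold in the structure generated by
a given protocol? The difficulty is that this structure is infinite. Even in
one session, an active adversary can choose among infinitely many messages,
and honest agents may store them, compare them, and include them in their
replies. Each knowledge operator quantifies over all these executions, and
nested operators produce alternating quantifiers.

Much is known when the number of sessions is bounded. Secrecy is decidable
\citep{MS,RT}. So are equivalence properties \citep{Baudet,DeepSec}, which
are based on the static equivalence of \citet{AF}. \citet{CD} and
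\citet{CDK} used static equivalence to interpret knowledge operators, and
\citet{BCL} checked epistemic specifications on finite-state models of
protocols. Three decidability results are closest to ours. \citet{RS}
decide a propositional logic of knowledge and time in their protocol model.
\citet{Schnoor} decides a propositional epistemic extension of
ATL$^*$ in a game model of protocols. \citet{RBS} decide a class of
hyperproperties that quantify over executions and computations of the
adversary. The models in these papers differ from ours, and they have
features, such as strategic operators, that we do not treat. To our
knowledge, no earlier decision procedure allows unrestricted first-order
quantification over messages together with deducibility and the nested
knowledge of agents who see different parts of an execution.

In this paper we give such a procedure. Section~\ref{s:ded} describes the
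deductive systems, which have composition rules and rules that extract
subterms. Section~\ref{s:logic} describes bounded-session protocols and the
logic. Besides quantifiers and temporal operators, the logic has implicit
knowledge $K_i$, explicit knowledge of messages $X_i$, and cryptographic
knowledge $\Kc_i$, which is interpreted by static equivalence. Our main
result, Theorem~\ref{t:main}, is that model checking is decidable provided
that $X_i$ and $\Kc_i$ are used only for agents who observe all outputs of
the protocol. There is no bound on the size of messages and no typing
assumption. Keys may be compound, and protocols may test disequalities.

The main work is in Section~\ref{s:shallow} and concerns term algebras
alone. Their first-order theory is decidable \citep{Malcev}, also with
regular membership constraints \citep{ComonDelor}, but not with the subterm
relation \citep{Venkataraman}. Deducibility calls for the relation ``$t$
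belongs to the subalgebra generated by $y_1,\dots,y_n$'', in which the
generators are variables. This relation also makes the theory undecidable.
We identify a condition on the generators, called shallowness, that
restores decidability and that the knowledge of the adversary always
satisfies. We then show that the resulting logic is closed under an
operation that replaces the generators throughout a term. This second
theorem is what lets static equivalence be nested with the other operators.

Section~\ref{s:decision} derives the decision procedure and shows that no
elementary one exists. It also shows that, once the protocol and a
specification in the decidable logic are fixed, an agent can compute from
her observations in polynomial time whether she implicitly knows the
specification. Section~\ref{s:undec} shows that the restriction on $X_i$
and $\Kc_i$ cannot be dropped and that common knowledge cannot be added.
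Proofs are in the appendices.

\section{Deductive Systems}\label{s:ded}

Let $\Sigma$ be a finite signature with at least one constant, and let $T$
be its set of ground terms, the \emph{messages}. Fix a set
$F\subseteq\Sigma$ of \emph{public} symbols. They all have positive arity,
and one of them is a binary symbol $\op{conc}$. We write $[t_1,t_2]$ for
$\op{conc}(t_1,t_2)$ and $[t_1,\dots,t_n]$ for $[t_1,[t_2,\dots,t_n]]$. The
remaining symbols, including all constants, are \emph{private}. A constant
that an agent is meant to know will be listed among her observations.

A \emph{deductive system} $D$ is a finite set of rules
$l_1,\dots,l_r\triangleright l_0$, where the $l_j$ are terms with
variables. Throughout the paper, $D$ consists of
\begin{enumerate}
\item the \emph{composition rule}
$x_1,\dots,x_r\triangleright f(x_1,\dots,x_r)$ for each $f\in F$, and
\item any number of \emph{subterm rules}, in which $l_0$ is a subterm of
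one of the premises.
\end{enumerate}
An \emph{instance} of a rule is a tuple $(l_0\theta,\dots,l_r\theta)$ for a
ground substitution $\theta$. For a list $\bar u$ of messages,
$\Ded(\bar u)$ is the least set that contains its entries and is closed
under the rules.

\begin{example}\label{x:dy}
The system DY has public symbols $\op{conc}$ and $\op{encr}$, a private
unary symbol $\op{inv}$, some constants, and the subterm rules
\[
[x,y]\triangleright x,\qquad [x,y]\triangleright y,\qquad
\op{encr}(x,y),\op{inv}(y)\triangleright x.
\]
Here $\Ded(\bar u)$ is the set of messages that the Dolev-Yao adversary of
\citet{Pucella} can construct after receiving $\bar u$. Symmetric
encryption with arbitrary keys is given by
$\op{senc}(x,y),y\triangleright x$, signatures by
$\op{sign}(x,y),\op{vk}(y)\triangleright x$, and a hash function by a
public symbol with no subterm rule.
\end{example}

Let $\bar u$ and $\bar u'$ be lists of the same length. An
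\emph{isomorphism} from $\bar u$ to $\bar u'$ is a bijection
$\rho:\Ded(\bar u)\to\Ded(\bar u')$ with $\rho(\bar u)=\bar u'$ such that,
for each rule, a tuple from $\Ded(\bar u)$ is an instance of the rule if
and only if its image is. The premises of an instance determine its
conclusion. Hence $\rho$ must send the result of a derivation from $\bar u$
to the result of the same derivation from $\bar u'$, and so it is unique.
It exists exactly when the same derivations succeed on both lists and the
same pairs of derivations give equal results. This is \emph{static
equivalence} \citep{AF,AC}.

\section{Knowledge in Protocols}\label{s:logic}

Fix finitely many agents and predicate symbols. An \emph{equational
formula} is a first-order formula over $\Sigma$ whose only relation is
equality; it is interpreted in $T$. A \emph{protocol} is a finite rooted
tree. Every node $\nu$ other than the root has a parent $\nu^-$ and carries
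an input term $\inp(\nu)$. Let $\bar x_\nu$ list the variables of the input
terms on the branch from the root to $\nu$, including $\inp(\nu)$. Each
node $\nu$ also carries
\begin{itemize}
\item a guard, which is an equational formula in $\bar x_\nu$ (the root has
no guard);
\item a list $\outp(\nu)$ of output terms over $\bar x_\nu$, which is
nonempty at the root;
\item for each agent $i$, a list $o_i(\nu)$ of terms over $\bar x_\nu$, her
observations;
\item for each predicate symbol $p$, an equational formula
$\pi_{\nu,p}(\bar x_\nu,\bar z)$, where the length of $\bar z$ is the arity
of $p$.
\end{itemize}
Let $\Gamma(\nu)$ be the list of all outputs on the branch from the root to
$\nu$.

A \emph{state} is a pair $s=(\nu,\sigma)$, where $\sigma$ assigns messages
to $\bar x_\nu$, such that for every node $\mu$ other than the root on the
branch to $\nu$, the guard of $\mu$ holds under $\sigma$ and
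\[
\inp(\mu)\sigma\in\Ded(\Gamma(\mu^-)\sigma).
\]
Thus each input is supplied by the adversary, who derives it from earlier
outputs. We write $o_i(s)$ for $o_i(\nu)\sigma$. A \emph{successor} of $s$
is a state $(\mu,\sigma')$ such that $\mu^-=\nu$ and $\sigma'$ extends
$\sigma$.

Finitely many concurrent sessions unfold into such a tree, with one branch
for each interleaving and each outcome of the tests and private choices.
Nonces are constants. The outputs at the root are the initial knowledge of
the adversary, and a step that needs no input can use one of them as its
input term.

Say that agent $i$ \emph{overhears} if, for every $\nu$, every term of
$\Gamma(\nu)$ is an entry of $o_i(\nu)$. In examples, agent $0$ is the
adversary, who observes the transcript of all inputs and outputs and
therefore overhears. So does an agent who has the transcript and some
further information, such as a compromised key. An honest participant
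usually does not overhear.

The formulas of the logic are
\[
\phi::= t=t' \mid p(\bar t) \mid X_i t \mid \neg\phi \mid \phi\land\phi
\mid \exists z\,\phi \mid {\bigcirc}\phi \mid {\ominus}\phi
\mid K_i\phi \mid \Kc_i\phi ,
\]
where $t,t',\bar t$ are terms whose variables are distinct from those of
the protocol. A formula is evaluated at a state $s=(\nu,\sigma)$ under an
assignment $\eta$ of messages to its free variables. Equality and the
connectives have their usual meaning, and quantifiers range over all of
$T$. The other clauses are as follows.
\begin{itemize}
\item[] $(s,\eta)\models p(\bar t)$ if
$\pi_{\nu,p}(\bar x_\nu\sigma,\bar t\eta)$ holds.
\item[] $(s,\eta)\models X_it$ if $t\eta\in\Ded(o_i(s))$.
\item[] $(s,\eta)\models{\bigcirc}\phi$ if $(s',\eta)\models\phi$ for some
successor $s'$ of $s$.
\item[] $(s,\eta)\models{\ominus}\phi$ if $s$ is a successor of a state
$s'$ with $(s',\eta)\models\phi$.
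\item[] $(s,\eta)\models K_i\phi$ if $(s',\eta)\models\phi$ for all states
$s'$ with $o_i(s')=o_i(s)$.
\item[] $(s,\eta)\models\Kc_i\phi$ if $\eta$ maps the free variables of
$\phi$ into $\Ded(o_i(s))$, and $(s',\rho\circ\eta)\models\phi$ for every
state $s'$ and isomorphism $\rho$ from $o_i(s)$ to $o_i(s')$.
\end{itemize}

The operators $K_i$ and $X_i$ are those of \citet{Pucella}, except that our
observations form lists and our $X_i$ applies to messages: $X_it$
corresponds to his $X_i\,\op{constr}(t)$. His observation predicate is
available as a predicate symbol. For a sentence $\phi$, the formula
$\Kc_i\phi$ says that $\phi$ holds at every state that agent $i$ cannot
tell from the current one by any test. A free variable under $\Kc_i$ refers
to a message by the way the agent computes it; this follows the ideas of
\citet{CD} and \citet{CDK}. Under the other operators a variable keeps its
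value. Executions have bounded length, so the usual branching-time
operators are definable for each protocol.

A formula is \emph{admissible} for a protocol if it uses $X_i$ and $\Kc_i$
only for agents $i$ who overhear. There is no restriction on $K_i$. A
sentence is \emph{valid} in a protocol if it holds at every state.

\begin{example}
Let $\mathit{key}(z)$ say that $z$ is the session key. The sentence
\[
\exists z\,\bigl(K_1K_2\,\mathit{key}(z)\land K_1\neg X_0z\bigr)
\]
says that there is a message of which agent $1$ knows both that agent $2$
knows it to be the key and that the adversary cannot compute it. If
$\mathit{yes}$ records a vote, then
$K_1(\neg\Kc_0\,\mathit{yes}\land\neg\Kc_0\neg\mathit{yes})$ says that
agent $1$ knows that the adversary cannot determine the vote. Both
sentences are admissible.
\end{example}

\begin{example}
Join two protocols with the same initial outputs at their roots, and let
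$\mathit{left}$ and $\mathit{right}$ mark their nodes. The sentence
$\mathit{left}\rimp\neg\Kc_0\neg\mathit{right}$ is valid exactly when every
transcript of the first is statically equivalent to a transcript of the
second. Trace inclusion in this model is thus expressed with a single
knowledge operator.
\end{example}

\section{Shallow Subalgebras}\label{s:shallow}

For $Y\subseteq T$, let $\gen Y$ be the closure of $Y$ under the public
symbols. An \emph{atom} is a term whose top symbol is private. A
\emph{path} of length $l$ from $t_0$ is a sequence of terms $t_0,\dots,t_l$
such that, for $j<l$, the top symbol of $t_j$ is public and $t_{j+1}$ is an
argument of $t_j$. It is \emph{complete} if $t_l$ is an atom. By induction
on $t$,
\begin{equation}\label{e:path}
t\in\gen Y\quad\text{if and only if every complete path from $t$ meets $Y$.}
\end{equation}

For $k\ge1$, say that $Y$ is \emph{$k$-shallow} if $|Y|\le k$ and each
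$y\in Y$ has an \emph{escape path}: a complete path from $y$, of length at
most $k$, that meets $Y$ only in $y$. Subsets of $k$-shallow sets are
$k$-shallow. By (\ref{e:path}), the terms after the first on an escape path
lie outside $\gen Y$. Hence a shallow $Y$ consists of exactly those members
of $\gen Y$ that are not of the form $f(\bar t)$ with $f\in F$ and $\bar t$
in $\gen Y$. In particular, $\gen Y$ determines $Y$ and is freely generated
by it.

\begin{example}
Let $\op a$ and $\op k$ be distinct constants. For every message $t$, the
set $\{\op a,\op{encr}(t,\op k)\}$ is $2$-shallow, since the ciphertext
escapes through $\op k$. Shallowness therefore puts no bound on the size of
the generators. It says that each generator has a short reason for not
being composable from the others.
\end{example}

Let $G_k(t;y_1,\dots,y_n)$ hold if $\{y_1,\dots,y_n\}$ is $k$-shallow and
$t\in\gen{y_1,\dots,y_n}$. A \emph{tree formula} is a first-order formula
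over $\Sigma$ with equality and the relations $G_k$, for all $k,n\ge1$.

\begin{theorem}\label{t:tree}
It is decidable, given $\Sigma$, $F$ and a tree sentence, whether the
sentence holds in $T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:shallow}.
\end{proof}

The reason is that a term has only boundedly many minimal $k$-shallow
generating sets, however large it is. These sets, together with the
arguments of a term, give a notion of neighborhood of bounded size. A tree
formula turns out to depend only on a neighborhood of its parameters.

Static equivalence relates messages that are built in the same way from
different generators. To express this, let $T_n$ be the set of ground terms
over $F$ and new constants $\Box_1,\dots,\Box_n$, called \emph{holes}. Its
members are \emph{shapes}. For $v\in T_n$, let $v[\bar y]$ be the result of
replacing each $\Box_j$ by $y_j$. Say that $\bar y=(y_1,\dots,y_n)$ is
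\emph{$k$-tight} if its entries are distinct, they form a $k$-shallow set
$Y$, and at most $k$ distinct subterms of members of $Y$ lie outside
$\gen Y$. Tightness is expressed by a tree formula, because the last
condition holds exactly when there is a set $U$ of at most $k$ terms such
that every argument of a member of $Y\cup U$ lies in $U\cup\gen Y$.

\begin{theorem}\label{t:shape}
From $k$ and a tree formula $\chi(\bar y,\bar w)$ one can compute a tree
formula $\chi^\sharp(\bar y,\bar w)$ with the following property. For every
$k$-tight $\bar y$ and every tuple of shapes $\bar v$, the formula
$\chi^\sharp(\bar y,\bar v[\bar y])$ holds if and only if
$\chi(\bar y',\bar v[\bar y'])$ holds for some $k$-tight $\bar y'$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:shallow}.
\end{proof}

The theorem does not say that having the same shape is a definable
relation. It says that the preimage of a definable set under that relation
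is definable, which is what a modal operator requires.

\section{Decision Procedures}\label{s:decision}

We can now state the main result.

\begin{theorem}\label{t:main}
It is decidable, given $\Sigma$, $F$, a deductive system, a protocol and an
admissible sentence $\phi$, whether $\phi$ is valid in the protocol.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:decision}.
\end{proof}

The proof translates each admissible formula into a tree formula. The link
is that the messages an overhearing agent can deduce are generated by a
$k$-tight tuple, where $k$ depends only on the protocol. The adversary can
create arbitrarily large messages, but every part of them that such an
agent cannot rebuild is an instance of a term written in the protocol.

The cost of the procedure is high, and this cannot be avoided even without
quantifiers or cryptography.

\begin{theorem}\label{t:lower}
The problem of Theorem~\ref{t:main} is not elementary recursive, even for
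sentences built from nullary predicates, Boolean connectives and the
operators $K_i$, with the set of agents part of the input.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:decision}.
\end{proof}

This cost is paid once for each specification. Afterwards, implicit
knowledge of the specification is algorithmic knowledge in the sense of
\citet{HMV}, with an efficient algorithm that is always correct.

\begin{theorem}\label{t:alg}
From a deductive system, a protocol, an admissible sentence $\phi$ and any
agent $i$, one can construct an algorithm that, given the observations
$o_i(s)$ at a state $s$, decides whether $s\models K_i\phi$ in time
polynomial in the size of $o_i(s)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:decision}.
\end{proof}

\section{Undecidable Extensions}\label{s:undec}

An agent who does not overhear can be sent an arbitrarily long list of
ciphertexts that she cannot rebuild. Such a list represents an arbitrary
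finite set, and her ability to decrypt tests membership in it. This is
enough to lose decidability. So is common knowledge, where $C\phi$ holds at
$s$ if $\phi$ holds at every state that can be reached from $s$ by finitely
many steps, each preserving the observations of some agent.

\begin{theorem}\label{t:undec}
For the deductive system {\rm DY} with six constants, validity in a given
protocol is undecidable for each of the following classes of sentences
without quantifiers or temporal operators:
\begin{enumerate}
\item sentences using $K_2$, $K_3$ and $X_1$, where agent $1$ need not
overhear;
\item sentences using $K_2$, $K_3$ and $\Kc_1$, where agent $1$ need not
overhear;
\item sentences of the form $p\rimp C\neg q$, with two agents.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:undec}.
\end{proof}

The same idea shows that Theorem~\ref{t:tree} fails without shallowness.

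\begin{theorem}\label{t:deep}
For the signature of Theorem~\ref{t:undec}, the first-order theory of $T$
with the relation $t\in\gen{y_1,y_2,y_3,y_4}$ is undecidable.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:undec}.
\end{proof}

\section{Conclusion}

We have shown that first-order specifications combining implicit, explicit
and cryptographic knowledge can be verified exactly for bounded-session
protocols with unbounded messages, as long as the last two kinds of
knowledge are attributed only to agents who overhear. The argument uses one
property of protocols, namely that the deducible messages have a tight
tuple of generators. Any other model with that property and with states
definable by tree formulas is a candidate for the same treatment.

Our messages are free terms, so operations with algebraic laws, such as
exclusive or, are not covered. It would be interesting to find the
counterpart of shallowness for them. We have also made no attempt to
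optimize the procedure, and its complexity for a fixed nesting depth
remains to be determined.

\appendix

\section{Proofs for Section~\ref{s:shallow}}\label{a:shallow}

Everything up to the proof of Theorem~\ref{t:tree} holds for any signature
as in Section~\ref{s:ded}. It therefore applies to $T_n$, whose atoms are
the holes, as well as to $T$. All bounds are computable from the signature
and the stated parameters. The overall method, a back-and-forth argument
with a bound on witnesses, is that of \citet{FR}.

A \emph{$k$-base} of $t$ is a $k$-shallow set $Y$ with $t\in\gen Y$ that is
minimal under inclusion. Its members are subterms of $t$. Every $k$-shallow
$Y$ with $t\in\gen Y$ contains a $k$-base of $t$.

\begin{lemma}\label{l:few}
A term has at most $k\cdot k!\,(k+1)^k$ $k$-bases.
\end{lemma}
\begin{proof}
The sunflower lemma \citep{ER} says that a family of more than $j!\,(r-1)^j$
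sets of size $j$ contains $r$ sets whose pairwise intersections are all
equal. If $t$ has more bases than stated, it thus has distinct bases
$Y_1,\dots,Y_{k+2}$ with a common pairwise intersection $Y_0$. By
minimality $t\notin\gen{Y_0}$, so some complete path from $t$ avoids $Y_0$.
Let $y$ be its first term in $Y_1\cup\dots\cup Y_{k+2}$, say $y\in Y_1$.
Follow the path as far as $y$, and then follow an escape path of $y$ for
$Y_1$. The result is a complete path from $t$ that avoids $Y_0$ and has at
most $k+1$ terms in the union. Each of these lies in only one $Y_j$, so the
path misses some $Y_j$. This contradicts (\ref{e:path}).
\end{proof}

For a finite set or tuple $V$ of terms, let $N_k^0(V)$ consist of the
members of $V$ and all constants. Obtain $N_k^{d+1}(V)$ from $N_k^d(V)$ by
adding, for each of its terms, the arguments of the term and the members of
its $k$-bases. Every member of $N_k^d(V)$ is a constant or a subterm of a
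member of $V$. By Lemma~\ref{l:few}, $|N_k^d(V)|$ is bounded in terms of
$k$, $d$ and $|V|$.

A partial map $\iota$ from terms to terms is \emph{$k$-exact at}
$t=f(t_1,\dots,t_r)$, where $r\ge0$, if it is defined on the terms
mentioned below and
\begin{itemize}
\item[(E1)] $\iota(t)=f(\iota(t_1),\dots,\iota(t_r))$;
\item[(E2)] the $k$-bases of $\iota(t)$ are exactly the images of the
$k$-bases of $t$.
\end{itemize}
Write $\bar a\equiv_{k,d}\bar b$ if some injective map $\iota$ on
$N_k^{d+1}(\bar a)$ is $k$-exact on $N_k^d(\bar a)$ and sends $\bar a$ to
$\bar b$. Such a map sends $N_k^j(\bar a)$ onto $N_k^j(\bar b)$ for
$j\le d+1$. Inverses and composites of such maps are again of this kind, so
$\equiv_{k,d}$ is an equivalence relation. The class of $\bar a$ is defined
by a tree formula computable from $\bar a$: quantify existentially over the
images of the members of $N_k^{d+1}(\bar a)$, and state that they are
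distinct and satisfy (E1) and (E2). We omit $k$ when it is clear.

We shall twice construct a map and have to check (E2). The next lemma does
the common part of the work. Let $\tau$ be an injective map on a set of
terms. Say that $u$ in its domain is \emph{safe} if every complete path of
length at most $k$ from $\tau(u)$ is the image of a complete path from $u$.
For a set $H$ of terms, let $H^\tau$ be the set of safe $u$ with
$\tau(u)\in H$. If $H$ is $k$-shallow then so is $H^\tau$, since escape
paths pull back to escape paths.

\begin{lemma}\label{l:crit}
Let $\bar a$ be a tuple and $W=N^{d+k+2}(\bar a)$. Let $\tau$ be injective
on a set containing $W$ and satisfy {\rm(E1)} on $N^{d+k+1}(\bar a)$.
Suppose that for all $t\in W$ and all $k$-shallow $H$,
\begin{itemize}
\item[\rm(F)] if $H\subseteq W$ and $t\in\gen H$, then
$\tau(t)\in\gen{\tau(H)}$;
\item[\rm(B)] if $\tau(t)\in\gen H$, then $t\in\gen{H^\tau}$.
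\end{itemize}
Then $\bar a\equiv_{k,d}\tau(\bar a)$.
\end{lemma}
\begin{proof}
We check (E2) at $t\in N^d(\bar a)$. Let $Y$ be a base of $t$. Its escape
paths lie in $N^{d+k+1}(\bar a)$, so by (E1) and injectivity their images
are escape paths for $\tau(Y)$. Thus $\tau(Y)$ is $k$-shallow, and
$\tau(t)\in\gen{\tau(Y)}$ by (F).

If $H$ is a base of $\tau(t)$, then by (B) the set $H^\tau$ contains a base
$Y_0$ of $t$. By the first paragraph and minimality, $H=\tau(Y_0)$.
Conversely, if $Y$ is a base of $t$, then $\tau(Y)$ contains a base of
$\tau(t)$. That base is $\tau(Y_0)$ for a base $Y_0\subseteq Y$ of $t$, and
minimality gives $Y_0=Y$.
\end{proof}

Say that a term is \emph{deep} if it has no complete path of length at most
$k$. A deep term belongs to no $k$-shallow set. Say that $g$ is
\emph{generic} for a finite nonempty set $L$ of terms if $g$ is deep,
$g\in\gen L$, and every $k$-shallow $H$ with $g\in\gen H$ satisfies
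$L\subseteq\gen H$.

\begin{lemma}\label{l:generic}
Every finite nonempty $L$ has distinct generic terms $g_0,g_1,\dots$ such
that the height of $g_r$ exceeds the greatest height in $L$ by an amount
bounded in terms of $k$, $|L|$ and $r$.
\end{lemma}
\begin{proof}
Let $\dbl(t)=[t,t]$. For $u\in L$ and $1\le j\le k+1$, let
$p_{u,j}=[u,\dbl^j(u)]$. Let $g_0$ be the concatenation of all the terms
$\dbl^{k+1}(p_{u,j})$, and let $g_r=\dbl^r(g_0)$. The terms
$\dbl^{k+1}(p_{u,j})$ are deep, and so is every term built from them by
concatenation. Hence if $g_r\in\gen H$ with $H$ $k$-shallow, they all lie
in $\gen H$.

Fix $u$. The terms $p_{u,j}$ are distinct and none has the form $\dbl(t)$,
so the $k+1$ sets $\{\dbl^l(p_{u,j})\mid 0\le l\le k+1\}$ are disjoint. One
of them misses $H$. Descending through it gives
$p_{u,j}\in\gen H\setminus H$, and therefore $u\in\gen H$. The other claims
are clear.
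\end{proof}

\begin{lemma}\label{l:ext}
From $k,d,m$ one can compute $d'$ and $h$ with the following property. If
$\bar a\equiv_{k,d'}\bar b$ and the tuple $\bar a\bar c$ has length at most
$m$, then there is $\bar c'$ with
$\bar a\bar c\equiv_{k,d}\bar b\bar c'$ whose entries have height at most
$h$ plus the greatest height in $\bar b$.
\end{lemma}
\begin{proof}
Let $W=N^{d+k+2}(\bar a\bar c)$, let $w$ be a computable bound on $|W|$,
and put $d'=(w+1)(k+2)+w$. Let $\iota$ witness $\bar a\equiv_{k,d'}\bar b$,
and write $M_j=N^j(\bar a)$. The sets $W\cap M_j$ increase with $j$, so
there is $j\le w(k+2)$ with
\[
W\cap M_{j+k+2}\subseteq M_j .
\]
Put $M=M_{j+k+2}$, and note that $M\subseteq M_{d'-w}$. Call
$t\in W\setminus M$ \emph{rigid} if all its arguments are in $W$, and
\emph{free} otherwise. We construct $\tau$ on $W\cup M$ in two stages.

\emph{First stage.} Take a new variable $x_t$ for each free $t$. Let
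$\tau_0(t)$ be $\iota(t)$ if $t\in M$, be $x_t$ if $t$ is free, and be
$f(\tau_0(\bar t))$ if $t=f(\bar t)$ is rigid.

We show that $\tau_0$ is injective. We first claim that if $t\in W$ has at
most $r\le w$ subterms in $W\setminus M$, and $\tau_0(t)=\iota(v)$ for some
$v\in M_{d'-r}$, then $t=v$. For $t\in M$ this is injectivity of $\iota$.
The term $t$ cannot be free. If $t=f(\bar t)$ is rigid, then (E1) at $v$
gives $v=f(\bar v)$ with $\bar v$ in $M_{d'-(r-1)}$ and
$\tau_0(\bar t)=\iota(\bar v)$, and induction on $r$ applies. By the claim,
$\tau_0(W\setminus M)$ is disjoint from $\tau_0(M)$. Two members of
$W\setminus M$ with the same image are either the same free term, or rigid
terms with the same top symbol whose arguments have the same images.
Injectivity follows by induction on size.

\emph{Second stage.} Call a free term $t$ \emph{tame} if every complete
path from $t$ meets $W\setminus\{t\}$. In that case let $L(t)$ be the set
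of terms at which these paths first meet $W\setminus\{t\}$. They are proper
subterms of $t$, and $t\in\gen{L(t)}$. If some free term is not tame, then
some atom is not a constant, since all constants are in $W\cap M$. There
are then infinitely many atoms, and we fix a set $L_0$ of $k+1$ atoms,
depending only on $k$ and the signature.

We replace the variables $x_t$ by ground terms one at a time, in order of
increasing size of $t$. If $t$ is tame, the current image of $L(t)$ is
already ground, and we use a generic term for that image. Otherwise we use
a generic term for $L_0$. Two distinct terms with variables become
identical for at most one ground value of a given variable, as one sees at
a topmost position where they differ. So one of the first
$|W\cup M|^2+1$ terms of Lemma~\ref{l:generic} keeps the map injective. Let
$\tau$ be the final map, and let $\bar c'=\tau(\bar c)$. We have
$\tau(\bar a)=\bar b$. The members of $\tau(M)$ are constants or subterms
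of $\bar b$, and each of the at most $w$ other images adds a bounded amount
of height to the earlier ones. This gives $h$.

\emph{Verification.} We apply Lemma~\ref{l:crit} to $\bar a\bar c$.
Condition (E1) holds on $M_{j+k+1}$ and at every term of $W$ that is not
free, which includes all of $N^{d+k+1}(\bar a\bar c)$.

Every $u\in W\cup M_{j+1}$ is safe. Indeed, take a complete path of length
at most $k$ from $\tau(u)$. Inductively, its term number $l\ge0$ is
$\tau(u_l)$ for some $u_l\in W\cup M_{j+1+l}$. This term is not deep, so
$u_l$ is not free, and (E1) holds at $u_l$. This supplies $u_{l+1}$, or
shows at the end of the path that $u_l$ is an atom.

We prove (F) by induction on $t$, and may assume $t\notin H$. If $t\in M$,
then $t\in M_j$ and $H$ contains a base $Y\subseteq M_{j+1}$ of $t$; the
set $\tau(Y)=\iota(Y)$ is a base of $\tau(t)$. If $t$ is rigid, its top
symbol is public and its arguments are in $\gen H$, so induction applies.
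If $t$ is free, then (\ref{e:path}) and $H\subseteq W\setminus\{t\}$ show
that $t$ is tame and $L(t)\subseteq\gen H$. By induction,
$\tau(t)\in\gen{\tau(L(t))}\subseteq\gen{\tau(H)}$.

We prove (B) by induction on $t$. As $t$ is safe, we may assume
$\tau(t)\notin H$. If $t\in M$, then $H$ contains a base of $\iota(t)$,
which is $\iota(Y)$ for a base $Y\subseteq M_{j+1}$ of $t$; thus
$Y\subseteq H^\tau$. If $t$ is rigid, its top symbol is public and the
images of its arguments are in $\gen H$, so induction applies. Suppose that
$t$ is free. It is tame, since otherwise $L_0\subseteq\gen H$ and $H$ would
contain $k+1$ atoms. Hence $\tau(L(t))\subseteq\gen H$, and by induction
$t\in\gen{L(t)}\subseteq\gen{H^\tau}$.
\end{proof}

The lemma allows $\bar a$ and $\bar b$ to be empty, with greatest height
$0$. So every $\equiv_{k,d}$-class of $m$-tuples has a representative whose
height is below a computable bound. We call these finitely many tuples the
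\emph{small representatives}.

\begin{restated}{t:tree}
It is decidable, given $\Sigma$, $F$ and a tree sentence, whether the
sentence holds in $T$.
\end{restated}
\begin{proof}
We show more. For every tree formula $\psi$, and every $k$ at least as
large as the indices of the relations $G_j$ in $\psi$, one can compute $d$
such that $\psi$ is invariant under $\equiv_{k,d}$, and one can evaluate
$\psi$ on any given tuple.

By introducing quantifiers, assume that the atomic formulas are $x=y$,
$x=f(\bar y)$ and $G_j(x;\bar y)$. These can be evaluated directly, and
they are invariant under $\equiv_{k,k}$. For $G_j$, this is because escape
paths are preserved by (E1) and injectivity, while a $k$-shallow set
generates $x$ exactly when it contains a $k$-base of $x$. Boolean
connectives are immediate. Suppose that $\psi(\bar x,y)$ is invariant under
$\equiv_{k,d}$. By Lemma~\ref{l:ext}, $\exists y\,\psi$ is invariant under
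$\equiv_{k,d'}$. By the same lemma with $\bar b=\bar a$, if
$\exists y\,\psi(\bar a,y)$ holds then it has a witness below a computable
height. There are finitely many candidates to try.
\end{proof}

\begin{restated}{t:shape}
From $k$ and a tree formula $\chi(\bar y,\bar w)$ one can compute a tree
formula $\chi^\sharp(\bar y,\bar w)$ with the following property. For every
$k$-tight $\bar y$ and every tuple of shapes $\bar v$, the formula
$\chi^\sharp(\bar y,\bar v[\bar y])$ holds if and only if
$\chi(\bar y',\bar v[\bar y'])$ holds for some $k$-tight $\bar y'$.
\end{restated}
\begin{proof}
Let $n$ be the length of $\bar y$. Add to $\chi$ the conjunct that $\bar y$
is $k$-tight. Having done so, increase $k$ and choose $d$ so that $n\le k$
and $\chi$ is invariant under $\equiv_{k,d}$; tightness persists when $k$
increases. Let
\[
R=\{\bar v\mid \chi(\bar y,\bar v[\bar y])\text{ holds for some }\bar y\}.
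\]
We claim that $R$ is invariant under the relation $\equiv_{2k,d'}$ of
$T_n$, for a computable $d'$.

Assume the claim for now. Membership of a given tuple in $R$ is a tree
sentence, so it is decidable by Theorem~\ref{t:tree}. Testing the small
representatives and taking the disjunction of their class formulas, we
compute a tree formula over $T_n$ that defines $R$. Obtain $\chi^\sharp$
from it as follows. Replace $\Box_j$ by $y_j$, and restrict the quantifiers
to $\gen{\bar y}$ using $G_k$. Replace $G_l(t;\bar z)$ by the conjunction
of $G_{l+k}(t;\bar z)$ with the translation of the equational formula
saying that $\bar z$ is $l$-shallow in $T_n$. This is correct for $k$-tight
$\bar y$, since $v\mapsto v[\bar y]$ is a bijection from $T_n$ to
$\gen{\bar y}$ that respects $F$ and sends $l$-shallow sets to
$(l+k)$-shallow sets. For the last point, continue the image of an escape
path ending in $\Box_j$ by an escape path of $y_j$, whose later terms are
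outside $\gen{\bar y}$.

It remains to prove the claim. Suppose that $\chi(\bar y,\bar a[\bar y])$
holds and $\bar a\equiv_{2k,d'}\bar b$, with $d'$ to be chosen. We
construct $\bar y'$ with
\begin{equation}\label{e:goal}
(\bar y,\bar a[\bar y])\equiv_{k,d}(\bar y',\bar b[\bar y']),
\end{equation}
which gives $\bar b\in R$.

\emph{Choice of $d'$.} Let $Y$ be the set of entries of $\bar y$, let
$A=\gen Y$, and let $e(v)=v[\bar y]$. Let $U$ be the set of terms outside
$A$ that are constants or subterms of members of $Y$, and let $Z=Y\cup U$.
The size of $Z$ is bounded by tightness. No member of $Z$ has the form
$f(\bar t)$ with $f\in F$ and $\bar t$ in $A$. The set $A\cup U$ contains
the constants and is closed under subterms, so it contains
$W=N_k^{d+k+2}(\bar y,e(\bar a))$.

Let $Q$ be the set of shapes $v$ such that $e(v)$ is in $W$ or is an
argument of a member of $Z$. It contains $\bar a$ and the holes, and its
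size is bounded independently of $\bar y$ and $\bar a$. Let
$Q_j=N_{2k}^j(Q)$, computed in $T_n$. Lemma~\ref{l:ext} for $T_n$ gives a
computable $d'$ for which there is an injective map $\iota$ on $Q_{k+3}$
that is $2k$-exact on $Q_{k+2}$ and sends $\bar a$ to $\bar b$. This map
fixes the holes. The holes occurring in a shape form its only $2k$-base
that consists of holes. Hence $v$ and $\iota(v)$ contain the same holes,
for all $v\in Q_{k+2}$.

\emph{Construction of $\bar y'$.} Let $\Omega$ be the disjoint union of $U$
and $T_n$. Define an injective map $t\mapsto\hat t$ from
$U\cup e(Q_{k+2})$ to $\Omega$ by $\hat u=u$ for $u\in U$ and
$\widehat{e(v)}=\iota(v)$. Give each element of $\Omega$ a \emph{defining
expression}, consisting of a symbol and a list of elements of $\Omega$. A
shape $f(v_1,\dots,v_r)$ that is not a hole has the expression
$(f;v_1,\dots,v_r)$. The other elements are the $\hat z$ with $z\in Z$; if
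$z=f(t_1,\dots,t_r)$, then $\hat z$ has the expression
$(f;\hat t_1,\dots,\hat t_r)$. Define $e':\Omega\to T$ by
\[
e'(\omega)=f(e'(\omega_1),\dots,e'(\omega_r))
\quad\text{when $\omega$ has the expression $(f;\omega_1,\dots,\omega_r)$.}
\]
This recursion is well founded. If $e(v)$ is an argument of $z$, then a
hole $\Box_j$ of $\iota(v)$ occurs in $v$, so $y_j$ is a proper subterm of
$z$. The values $e'(\hat z)$ can thus be computed in order of increasing
size of $z$.

Distinct elements of $\Omega$ have distinct expressions. For two elements
$\hat z$ this holds because $t\mapsto\hat t$ is injective. Moreover, the
expression of $\hat z$ has a private symbol or an entry in $U$, unlike that
of a shape that is not a hole. By induction on the size of its values, $e'$
is therefore injective.

Put $y'_j=e'(\Box_j)$, so that $e'(v)=v[\bar y']$ for every shape $v$. Put
$\tau(t)=e'(\hat t)$. Then $\tau$ is injective and
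$\tau(e(v))=e'(\iota(v))$, so $\tau$ sends the left side of (\ref{e:goal})
to the right side. It satisfies (E1) on $U\cup e(Q_{k+1})$, which contains
$W$. Every path of length at most $k$ from $U\cup e(Q_1)$ stays in this
set, so the members of $U\cup e(Q_1)$ are safe.

\emph{Shallow sets induce shallow sets of shapes.} Let $\epsilon$ be either
$e$ or the restriction of $e'$ to $T_n$. For a $k$-shallow $H\subseteq T$,
let
\[
H_\epsilon=\{v\in T_n\mid\epsilon(v)\in H\}\cup
\{\Box_j\mid\epsilon(\Box_j)\in\gen H\}.
\]
By induction on $v$, if $\epsilon(v)\in\gen H$ then $v\in\gen{H_\epsilon}$.
Also, $H_\epsilon$ is $2k$-shallow. It has at most $k+n$ members, and a
hole is its own escape path. For any other $v\in H_\epsilon$, follow an
escape path of $\epsilon(v)$ inside $v$ until it reaches a hole. It does
reach one, because every other shape has a public top symbol. The shapes
after $v$ on this path have images outside $\gen H$, so they are not in
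$H_\epsilon$.

\emph{Verification.} By Lemma~\ref{l:crit}, it suffices to prove (F) and
(B). We prove each for all $t\in U\cup e(Q)$, by induction on $t$. If
$t\in Z$, then $t$ is safe, (E1) holds at $t$, and the arguments of $t$ are
in $U\cup e(Q)$. Both statements then follow as for rigid terms in
Lemma~\ref{l:ext}. Otherwise $t=e(v)$ for some $v\in Q$ that is not a hole.

For (F), suppose that $t\in\gen H$ with $H\subseteq W$. Then $H_e$ contains
a $2k$-base $B$ of $v$. Since $\iota(v)\in\gen{\iota(B)}$, we have
$\tau(t)\in\gen{\tau(e(B))}$. For $u\in B$, either $e(u)\in H$, or $u$ is a
hole of $v$ and $e(u)\in\gen H$. In the second case induction applies to
$e(u)$. In both cases $\tau(e(u))\in\gen{\tau(H)}$, as required.

For (B), suppose that $\tau(t)=e'(\iota(v))\in\gen H$. Then $H_{e'}$
contains a $2k$-base of $\iota(v)$, which is $\iota(B)$ for a $2k$-base
$B\subseteq Q_1$ of $v$. Let $u\in B$. If $\tau(e(u))\in H$, then
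$e(u)\in H^\tau$ because $e(u)$ is safe. Otherwise $\iota(u)$ is a hole, so
$u$ is a hole of $v$ and $\tau(e(u))\in\gen H$; induction gives
$e(u)\in\gen{H^\tau}$. Thus $t\in\gen{e(B)}\subseteq\gen{H^\tau}$.
\end{proof}

\section{Proofs for Section~\ref{s:decision}}\label{a:decision}

Fix a deductive system and a protocol. Let $k$ bound the total number of
symbols in each of the lists $\Gamma(\nu)$ and $o_i(\nu)$. The first lemma
is a form of a familiar fact, that the adversary gains nothing by taking
apart what he has himself put together \citep{MS,RT}.

\begin{lemma}\label{l:tight}
Let $(\nu,\sigma)$ be a state, and let $\Theta$ be $\Gamma(\nu)$, or
$o_i(\nu)$ for an agent $i$ who overhears. Then $\Ded(\Theta\sigma)$ is
generated by a nonempty $k$-tight tuple.
\end{lemma}
\begin{proof}
Let $A=\Ded(\Theta\sigma)$. Let $H$ be the set of terms $t\sigma$ such that
$t$ is a subterm of an entry of $\Theta$ and is not a variable; then
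$|H|\le k$. Call a term \emph{composed} if it is $f(\bar t)$ with $f\in F$
and $\bar t$ in $A$. Call it \emph{good} if each of its subterms is
composed or in $H$. A rule applied to good members of $A$ gives a good
member of $A$.

We go down the branch to $\nu$. The outputs at the root are ground, hence
good. If the entries of $\Gamma(\mu^-)\sigma$ are good, then so is
$\inp(\mu)\sigma$, which is derived from them. Hence the values of all the
variables $\bar x_\mu$ are good, and so are the entries of
$\outp(\mu)\sigma$. At the end, the values of $\bar x_\nu$ are good.
Therefore the entries of $\Theta\sigma$, and all members of $A$, are good.

Let $Y$ be the set of members of $A$ that are not composed. Then $A=\gen Y$
and $Y\subseteq H$. A subterm of a member of $Y$ that lies outside $A$ is
not composed, so it too is in $H$. Starting at $y\in Y$, pass to an
argument outside $A$ for as long as the top symbol is public. Such an
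argument exists because the current term is not composed. This gives a
complete path inside $H$ that meets $Y$ only in $y$.
\end{proof}

For a nonempty list $\bar u$, let $\Der(\bar u;t)$ be the tree formula
\[
\forall y_1\dots y_k\,\Bigl(\bigwedge_j G_k(u_j;\bar y)\land
\mathit{Closed}(\bar y)\rimp G_k(t;\bar y)\Bigr),
\]
where $\mathit{Closed}(\bar y)$ says, for each rule and all values of its
variables, that $\bigwedge_{j\ge1}G_k(l_j;\bar y)$ implies
$G_k(l_0;\bar y)$. If $\Ded(\bar u)$ has a $k$-shallow generating set, then
$\Der(\bar u;t)$ holds exactly when $t\in\Ded(\bar u)$.

Let $\St_\nu(\bar x_\nu)$ be the conjunction of the guards and the formulas
$\Der(\Gamma(\mu^-);\inp(\mu))$ along the branch to $\nu$. By
Lemma~\ref{l:tight} and induction along the branch, it defines the states
at $\nu$. Let $\Gen(\bar y,\bar u)$ say that $\bar y$ is $k$-tight and
$\forall t\,(G_k(t;\bar y)\Leftrightarrow\Der(\bar u;t))$.

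Next we reduce the preservation of rules to a finite condition, in the
spirit of \citet{AC}. A \emph{description} $\delta$ assigns to each rule
$l_1,\dots,l_r\triangleright l_0$ a finite set of tuples
$\bar s=(s_0,\dots,s_r)$ of terms built from $F$, parameters $\bar w$ and
variables $\bar x$. It \emph{describes $\gen Y$ at} given values of
$\bar w$ in $\gen Y$ if, for each rule, the instances with all entries in
$\gen Y$ are exactly the tuples $\bar s(\bar w,\bar x)$ with $\bar s$
assigned to the rule and $\bar x$ in $\gen Y$. For $k$-shallow $\bar y$,
a tree formula $\Desc_\delta(\bar y,\bar w)$ expresses that $\bar w$ lies
in $\gen{\bar y}$ and $\delta$ describes $\gen{\bar y}$ at $\bar w$.

\begin{lemma}\label{l:desc}
One can compute a finite set $\Delta$ of descriptions such that, for every
nonempty $k$-shallow $Y$, some $\delta\in\Delta$ describes $\gen Y$ at some
values of its parameters.
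\end{lemma}
\begin{proof}
Consider an instance $(l_0\theta,\dots,l_r\theta)$ with entries in
$\gen Y$. Descend from the root of each $l_j$, stopping on each branch at
the first subterm that is a variable or whose value under $\theta$ is in
$Y$. The symbols passed are public, and the values at the stops are in
$\gen Y$. Define the \emph{type} of the instance to be the set of stopping
positions together with the values at the stops that are not variables.
These values are in $Y$, so the number of types is bounded in terms of $k$
and the rule.

Call a variable \emph{pinned} if it occurs below a stop that is not a
variable. The type determines the values of the pinned variables. For each
type that occurs, replace every stop other than an unpinned variable by a
new parameter, whose value is the one that the type determines. This gives
a tuple $\bar s(\bar w,\bar x)$, where $\bar x$ lists the unpinned
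variables. Every instance of that type is obtained by choosing $\bar x$ in
$\gen Y$. Conversely, every such choice gives an instance of the rule with
entries in $\gen Y$. The resulting description has bounded size, so we let
$\Delta$ consist of all descriptions up to that size, up to renaming.
\end{proof}

\begin{restated}{t:main}
It is decidable, given $\Sigma$, $F$, a deductive system, a protocol and an
admissible sentence $\phi$, whether $\phi$ is valid in the protocol.
\end{restated}
\begin{proof}
For every admissible formula $\phi$, with free variables $\bar z$, and
every node $\nu$, we compute a tree formula $\phi^\nu(\bar x_\nu,\bar z)$
such that for all states $(\nu,\sigma)$,
\[
((\nu,\sigma),\eta)\models\phi
\quad\text{if and only if}\quad
\phi^\nu(\bar x_\nu\sigma,\bar z\eta)\text{ holds in }T.
\]
Validity of a sentence $\phi$ is then the tree sentence
$\bigwedge_\nu\forall\bar x_\nu\,(\St_\nu\rimp\phi^\nu)$, and
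Theorem~\ref{t:tree} applies.

The translation leaves equations unchanged and commutes with connectives
and quantifiers. It sends $p(\bar t)$ to $\pi_{\nu,p}(\bar x_\nu,\bar t)$.
It sends $X_it$ to $\Der(o_i(\nu);t)$, which is correct by
Lemma~\ref{l:tight}. It sends ${\ominus}\phi$ to $\phi^{\nu^-}$, or to
false at the root. It sends ${\bigcirc}\phi$ to the disjunction, over the
children $\mu$ of $\nu$, of $\St_\mu\land\phi^\mu$ with the new variables
of $\mu$ quantified existentially.

For the knowledge operators, let $\bar u$ be a list of new variables as
long as $o_i(\nu)$, and let
\[
\mathit{Fail}(\bar u,\bar z)=\bigvee_\mu\exists\bar x_\mu\,
\bigl(\St_\mu\land\bar u=o_i(\mu)\land\neg\phi^\mu\bigr),
\]
where lists of different lengths are unequal. This says that $\phi$ fails
at some state where agent $i$ observes $\bar u$. Renaming bound variables
as needed, we put $(K_i\phi)^\nu=\neg\mathit{Fail}(o_i(\nu),\bar z)$.

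Finally, let $i$ overhear. For $1\le n\le k$ and $\delta\in\Delta$, with
$\bar y$ of length $n$, let
\[
\chi_{n,\delta}(\bar y,\bar u,\bar w,\bar z)=
\Gen(\bar y,\bar u)\land\Desc_\delta(\bar y,\bar w)\land
\mathit{Fail}(\bar u,\bar z).
\]
Apply Theorem~\ref{t:shape}, with $(\bar u,\bar w,\bar z)$ as the second
tuple, and let
\[
\mathit{Fail}^{\mathrm c}(\bar u,\bar z)=
\bigvee_{n,\delta}\exists\bar y\,\exists\bar w\,
\bigl(\Gen(\bar y,\bar u)\land\Desc_\delta(\bar y,\bar w)\land
\chi_{n,\delta}^\sharp(\bar y,\bar u,\bar w,\bar z)\bigr).
\]
We put
\[
(\Kc_i\phi)^\nu=\bigwedge_j\Der(o_i(\nu);z_j)\land
\neg\mathit{Fail}^{\mathrm c}(o_i(\nu),\bar z).
\]
To see that this is correct, let $\bar u=o_i(s)$ for a state $s$, and let
$\bar z$ have values in $A=\Ded(\bar u)$. We must show that
$\mathit{Fail}^{\mathrm c}(\bar u,\bar z)$ holds exactly when there are a
state $s'$ and an isomorphism $\rho$ from $\bar u$ to $o_i(s')$ such that
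$\phi$ fails at $s'$ for $\rho(\bar z)$.

Suppose that $s'$ and $\rho$ exist. By Lemmas~\ref{l:tight}
and~\ref{l:desc}, choose a $k$-tight $\bar y$ that generates $A$, and
$\delta$ and $\bar w$ such that $\delta$ describes $A$ at $\bar w$. Since
$\rho$ preserves the composition rules, it respects $F$. It thus sends the
members of $A$ that are not composed to those of $\Ded(o_i(s'))$. So
$\bar y'=\rho(\bar y)$ is a $k$-tight tuple generating $\Ded(o_i(s'))$, by
Lemma~\ref{l:tight}, and $\rho(v[\bar y])=v[\bar y']$ for all shapes $v$.
Since $\rho$ preserves and reflects instances of rules, $\delta$ describes
$\gen{\bar y'}$ at $\rho(\bar w)$. Hence
$\chi_{n,\delta}(\bar y',\rho(\bar u),\rho(\bar w),\rho(\bar z))$ holds,
and so does $\chi^\sharp_{n,\delta}(\bar y,\bar u,\bar w,\bar z)$.

Conversely, suppose that $n$, $\delta$, $\bar y$ and $\bar w$ witness
$\mathit{Fail}^{\mathrm c}(\bar u,\bar z)$. Then $\gen{\bar y}=A$ contains
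$\bar u$, $\bar w$ and $\bar z$. By Theorem~\ref{t:shape} there is a
$k$-tight $\bar y'$ such that
$\chi_{n,\delta}(\bar y',\rho(\bar u),\rho(\bar w),\rho(\bar z))$ holds,
where $\rho$ is the bijection $v[\bar y]\mapsto v[\bar y']$. Thus
$\rho(\bar u)=o_i(s')$ for a state $s'$ at which $\phi$ fails for
$\rho(\bar z)$, and $\gen{\bar y'}=\Ded(o_i(s'))$. The map $\rho$ respects
$F$, and $\delta$ describes its domain at $\bar w$ and its range at
$\rho(\bar w)$. It therefore maps the instances of each rule in its domain
onto those in its range, and is an isomorphism.
\end{proof}

\begin{restated}{t:lower}
The problem of Theorem~\ref{t:main} is not elementary recursive, even for
sentences built from nullary predicates, Boolean connectives and the
operators $K_i$, with the set of agents part of the input.
\end{restated}
\begin{proof}
Let $\Sigma=\{\op{conc},\op{nil}\}$. The first-order theory of $T$ is the
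theory of a pairing function, so it is not elementary recursive \citep{FR}.
Take an equational sentence $\psi$ with variables $x_1,\dots,x_n$, written
with universal quantifiers only. Let the root output $\op{nil}$, and give
it one child, with input $[\op{nil},x_1,\dots,x_n]$ and a true guard. The
states at the child correspond to all assignments. Agent $i$, for
$1\le i\le n$, observes nothing at the root, and observes $\op{nil}$ and
all $x_j$ with $j\ne i$ at the child. Replace each equation in $\psi$ by a
nullary predicate that is interpreted by that equation at the child, and
replace $\forall x_i$ by $K_i$. The result $\psi'$ has the truth value of
$\psi$ at every state at the child. If $p$ marks the child, then
$p\rimp\psi'$ is valid exactly when $\psi$ is true.
\end{proof}

\begin{restated}{t:alg}
From a deductive system, a protocol, an admissible sentence $\phi$ and any
agent $i$, one can construct an algorithm that, given the observations
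$o_i(s)$ at a state $s$, decides whether $s\models K_i\phi$ in time
polynomial in the size of $o_i(s)$.
\end{restated}
\begin{proof}
Treat each of the finitely many lengths of observation lists separately. We
have $s\models K_i\phi$ exactly when $\neg\mathit{Fail}(o_i(s))$ holds. By
the proof of Theorem~\ref{t:tree}, this formula is invariant under
$\equiv_{l,d}$ for computable $l$ and $d$. Store its value on each small
representative. Given $\bar u$, compute $N_l^{d+1}(\bar u)$ and the bases
of its members by trying all sets of at most $l$ subterms of $\bar u$. For
fixed $l$ and $d$ this takes polynomial time, and the neighborhood has
bounded cardinality. Trying all bijections with the stored neighborhoods
identifies the class of $\bar u$.
\end{proof}

\section{Proofs for Section~\ref{s:undec}}\label{a:undec}

The six constants are $\op a,\op b,\op c,\op{nil},\op s,\op s'$. We reduce
from the correspondence problem of \citet{Post}: it is undecidable, given
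pairs $(\alpha_j,\beta_j)$ of nonempty words over $\{\op a,\op b\}$ for
$1\le j\le m$, whether some nonempty sequence of indices gives the same
concatenation on both sides.

For a word $\alpha=c_1\cdots c_r$, write $\alpha\cdot t$ for
$[c_1,\dots,c_r,t]$. A \emph{triple} is a term $[h,p,q]$. For
$1\le j\le m$, let
\[
\nxt_j([h,p,q])=[(\op a^j\op b)\cdot h,\ \alpha_j\cdot p,\ \beta_j\cdot q],
\]
and call $u$ a \emph{predecessor} of $\nxt_j(u)$. Let $\nxt_0$ be the
identity. The \emph{initial} triple is $u_0=[\op{nil},\op{nil},\op{nil}]$,
and a triple $[h,p,q]$ is \emph{final} if $p=q\ne\op{nil}$. A triple has at
most one predecessor, which is smaller, and $u_0$ has none. The instance is
solvable exactly when there is a \emph{solution sequence} $u_0,\dots,u_r$,
in which each triple is the predecessor of the next and $u_r$ is final.

Call a set of triples a \emph{certificate} if it contains a final triple
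and each of its members other than $u_0$ has a predecessor in the set. The
members of a solution sequence form a certificate. Conversely, since
predecessors are smaller, every certificate contains a solution sequence.

\begin{restated}{t:undec}
For the deductive system {\rm DY} with six constants, validity in a given
protocol is undecidable for each of the following classes of sentences
without quantifiers or temporal operators:
\begin{enumerate}
\item sentences using $K_2$, $K_3$ and $X_1$, where agent $1$ need not
overhear;
\item sentences using $K_2$, $K_3$ and $\Kc_1$, where agent $1$ need not
overhear;
\item sentences of the form $p\rimp C\neg q$, with two agents.
\end{enumerate}
\end{restated}
\begin{proof}
In each protocol below, the root outputs all constants except $\op s'$ and
has children $\mu_0,\dots,\mu_m$. Guards are true, and lists that are not
specified are empty. Write $u$ for $[h,p,q]$, where $h,p,q$ are variables.
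The predicate $\mathit{main}$ holds exactly at $\mu_0$. The predicates
$\mathit{init}$ and $\mathit{fin}$ hold at the nodes $\mu_j$ when $u$ is
initial or final, respectively, and are false elsewhere.

(1) Each $\mu_j$ has input $[x,u]$, and
\[
o_1(\mu_j)=(x,\op{inv}([\op c,u])),\qquad
o_2(\mu_j)=(x),\qquad
o_3(\mu_j)=(x,\nxt_j(u)).
\]
Let $\theta=X_1\op s$, and let $\phi$ be
\[
\neg K_2\neg(\mathit{main}\land\mathit{fin}\land\theta)\ \land\
K_2\bigl(\mathit{main}\land\theta\land\neg\mathit{init}\rimp
\neg K_3\neg(\neg\mathit{main}\land\theta)\bigr).
\]
The truth of $\theta$ at a state $(\mu_j,x,u)$ does not depend on $j$. Let
$S_x$ be the set of $u$ for which it holds. Then $\phi$ is false at the
root, and holds at $(\mu_j,x,u)$ exactly when $S_x$ is a certificate. So if
$\phi$ holds at some state, the instance is solvable.

Conversely, given a solution sequence, the adversary can send
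\[
x=[\op{encr}(\op s,[\op c,u_0]),\dots,\op{encr}(\op s,[\op c,u_r])].
\]
If $u$ is one of the $u_l$, agent $1$ derives $\op s$. If not, consider the
subalgebra generated by these ciphertexts and $\op{inv}([\op c,u])$. It
contains neither $\op s$ nor $[\op c,u]$, it is closed under projections,
and the decryption rule does not apply in it. Hence agent $1$ cannot derive
$\op s$. So $S_x=\{u_0,\dots,u_r\}$, and $\phi$ holds at the states with
this $x$. Thus $\neg\phi$ is valid exactly when the instance is unsolvable.

(2) Append $\op s$ to each list $o_1(\mu_j)$. Add a child $\mu'$ of the
root with the same input, marked by a predicate $\mathit{twin}$, with
$o_1(\mu')=(x,\op{inv}([\op c,u]),\op s')$. Use the same $\phi$ with
$\theta=\Kc_1\neg\mathit{twin}$. It is false at the root and at $\mu'$. As
before, if it holds at some state then the instance is solvable.

For the converse, take the same $x$. If $u$ is one of the $u_l$, the third
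observation of agent $1$ can be derived from the first two. This fails at
every state at $\mu'$, since $\op s'$ occurs in no input. So $\theta$
holds. Otherwise, the messages agent $1$ can deduce are freely generated by
the ciphertexts, $\op{inv}([\op c,u])$ and $\op s$, and the decryption rule
does not apply to them. The same is true at $(\mu',x,u)$ with $\op s'$ in
place of the last generator. The map that respects $F$, sends the generator
$\op s$ to $\op s'$ and fixes the other generators is an isomorphism, so
$\theta$ fails. Again $S_x=\{u_0,\dots,u_r\}$.

(3) Let each $\mu_j$ have input $u$, with $o_1(\mu_j)=(u)$ and
$o_2(\mu_j)=(\nxt_j(u))$. Agent $1$ confuses $(\mu_0,u)$ with $(\mu_j,u)$,
and agent $2$ confuses $(\mu_j,u)$ with $(\mu_0,\nxt_j(u))$. The set of
triples obtained from $u_0$ by the maps $\nxt_j$ is closed under taking
predecessors, because predecessors are unique and $u_0$ has none. Hence the
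states connected to $(\mu_0,u_0)$ are exactly the $(\mu_j,u)$ with $u$ in
this set. So $\mathit{init}\rimp C\neg\mathit{fin}$ is valid exactly when
the instance is unsolvable.
\end{proof}

\begin{restated}{t:deep}
For the signature of Theorem~\ref{t:undec}, the first-order theory of $T$
with the relation $t\in\gen{y_1,y_2,y_3,y_4}$ is undecidable.
\end{restated}
\begin{proof}
Let $S_x$ be the set of triples $u$ such that
$x\in\gen{\op a,\op b,\op{nil},[u,z]}$ for some $z$. The statement that
$S_x$ is a certificate for some $x$ is a first-order sentence, and it
implies that the instance is solvable. Conversely, given a solution
sequence, let $x=[u_0,\dots,u_r,\op s]$. Each $u_l$ is in $S_x$, with $z$
the part of the list after $u_l$. If $u\in S_x$, then by (\ref{e:path}) the
term $[u,z]$ lies on the rightmost path from $x$, so $u$ is one of the
$u_l$. Thus $S_x$ is a certificate.
\end{proof}

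\end{document}
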